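# How Much Must a Learner Memorize under the Endowment Effect? Minimax Rates and a Privacy Threshold at ln(1+γ)

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential learner may misclassify an input that it once classified correctly. Oiwa and Nakagawa proposed charging $1+\gamma$ for such a mistake, and sought learners that control this cost without memorizing their past. We determine how much memorization is necessary. Our setting is binary classification with the zero-one loss, a fixed $\gamma>0$, a known number $T$ of i.i.d. inputs with arbitrary deterministic labels, and a benchmark class of at most $2^d$ classifiers. We measure the worst-case excess cost of the final model over the best fixed classifier. We prove that 1) with an $S$-bit model and free data-independent randomness, the minimax rate is $\Theta(\sqrt{d/\min(S,T)})$ for $S\ge5d$ and $T\ge d$; 2) if the sequence of deployed models is $\varepsilon$-differentially private for a fixed $\varepsilon>0$, the minimax rate is $(d/T)^{1/3}$, $(d/T)^{2/5}$ or $(d/T)^{1/2}$ according as $\varepsilon$ is below, at or above $\ln(1+\gamma)$; and 3) this transition has a window of width $(d/T)^{1/5}$, across which our bounds match up to constants.

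## 1 Introduction

A sequential learner is used while it is being trained. Its users therefore see it change its answers, including answers that were right. Such a change is called a negative flip.

Oiwa and Nakagawa (2014) found experimentally that people rate a classifier lower when its mistakes are negative flips. They attributed this to the endowment effect (Thaler 1980) and added a *divestiture loss* of weight $\gamma$ to the learning objective. A table of past examples removes this loss, so their aim was to learn without such a table. There are two separate reasons for this aim:

- **Model size:** A deployed classifier should not grow with the number of examples that it has served.
- **Privacy:** A deployed classifier should not reveal those examples.

When $\gamma=0$, neither requirement affects the statistical rate. For $2^d$ classifiers and a constant privacy parameter, a private $d$-bit model attains excess error $O(\sqrt{d/T})$. We show that every $\gamma>0$ changes this conclusion, and we find the new minimax rates. Throughout, the inputs are i.i.d., each input has one true label, the loss is zero-one, and the benchmark is the best classifier of the class deployed from the first round.

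For model size, the rate is $\sqrt{d/\min(S,T)}$ at fixed $\gamma$. In the worst case, an $S$-bit model benefits from only about $S$ examples, even with unlimited memory for training. The usual rate requires a constant number of bits per example. In particular, no learner that ends with a linear classifier has vanishing worst-case excess cost against linear classifiers.

For privacy, the answer has a sharp threshold. At fixed $\gamma,\varepsilon>0$, the minimax rates are as follows.

| Privacy parameter | $e^\varepsilon<1+\gamma$ | $e^\varepsilon=1+\gamma$ | $e^\varepsilon>1+\gamma$ |
|---|---|---|---|
| Excess cost | $\Theta((d/T)^{1/3})$ | $\Theta((d/T)^{2/5})$ | $\Theta((d/T)^{1/2})$ |

Thus the users' loss aversion determines how much an optimal learner must leak about a single example. If losses weigh twice as much as gains, roughly the ratio found by Kahneman, Knetsch, and Thaler (1990), the threshold is $\varepsilon=\ln2$. All three exponents already occur for the class of two constant classifiers.

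### 1.1 Notations

The input space $\mathcal X$ is finite, and no upper bound depends on its size. A classifier maps $\mathcal X$ to $\{-1,1\}$. The class $\mathcal H$ has at most $2^d$ classifiers, where $d\ge1$ is an integer, and $T\ge d$ throughout. We write $[m]=\{1,\dots,m\}$, $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. The indicator of an event $A$ is $1[A]$.

## 2 Sequential Learning

The learner knows $\mathcal X$, $\mathcal H$, $T$ and $\gamma$. All of its randomness is contained in a seed that is independent of the data. Round $t\in[T]$ has three steps:

1. The learner deploys a classifier $f_t$, which need not belong to $\mathcal H$.
2. An input $x_t$ arrives and receives the prediction $f_t(x_t)$.
3. The learner observes $z_t=(x_t,y_t)$.

After the last round, the learner deploys its final model $f=f_{T+1}$.

### 2.1 Stochastic Learning

An instance consists of a distribution $\mu$ on $\mathcal X$ and a labeling $y:\mathcal X\to\{-1,1\}$. The inputs are i.i.d. from $\mu$, and $y_t=y(x_t)$. The labeling is arbitrary, so the problem is agnostic. Define
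$$\operatorname{err}(f)=\mu\{x:f(x)\ne y(x)\},\qquad \mathrm{opt}=\min_{h\in\mathcal H}\operatorname{err}(h).$$

### 2.2 Two Measures of Memorization

A learner has **size $S$** if, for every value of its seed, its final model takes at most $2^S$ values as the data vary. This includes every learner that keeps only $S$ bits between rounds. It also includes learners that archive all data and deploy an $S$-bit model.

A learner is **$(\varepsilon,\delta)$-private** if
$$\Pr[(f_1,\dots,f_{T+1})\in B\mid z_{1:T}]\le e^\varepsilon\Pr[(f_1,\dots,f_{T+1})\in B\mid z'_{1:T}]+\delta$$
for every set $B$ and all sequences in $(\mathcal X\times\{-1,1\})^T$ that differ in one entry. This is differential privacy (Dwork et al. 2006) under continual observation (Dwork et al. 2010), with replacement of one example as the neighboring relation. When $\delta=0$, we say that the learner is $\varepsilon$-private.

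### 2.3 Standard Learners

Our algorithms use the following known guarantees. They follow from Hoeffding's maximal inequality and the usual analysis of the exponential mechanism.

**Theorem 1.** *(See McSherry and Talwar 2007; Kasiviswanathan et al. 2011.) On $m$ i.i.d. examples, empirical risk minimization over $\mathcal H$ has expected error at most $\mathrm{opt}+\sqrt{d/(2m)}$. The exponential mechanism, which selects $h$ with probability proportional to $\exp(-\varepsilon\cdot\mathrm{mistakes}(h)/2)$, is $\varepsilon$-private. Its expected error is at most $\mathrm{opt}+\sqrt{d/(2m)}+2d/(\varepsilon m)$.*

## 3 Sequential Learning with a Cognitive Bias

### 3.1 The Objective

An input becomes *endowed* when it is classified correctly. Let
$$P=\{x_t:t\le T,\ f_t(x_t)=y_t\},\qquad \operatorname{cost}(x)=1[f(x)\ne y(x)]\,\bigl(1+\gamma1[x\in P]\bigr).$$
This is a zero-one version of the criterion that Oiwa and Nakagawa (2014, Eq. 17) use to evaluate a final model. The **excess cost** is
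$$R=\mathbb E\sum_x\mu(x)\operatorname{cost}(x)-\mathrm{opt}.\tag{1}$$

A fixed classifier never makes a negative flip, so $\mathrm{opt}$ is the actual cost of deploying the best member of $\mathcal H$ throughout. Evaluating a comparator on its own history follows the idea of policy regret (Arora, Dekel, and Tewari 2012).

The theorems of Oiwa and Nakagawa use convex losses and charge the comparator for mistakes on the *learner's* endowed set. They concern a different quantity, and our lower bounds do not contradict them.

### 3.2 The Price of Revising an Answer

The following informal calculation explains the threshold. Suppose that labels are nearly balanced and that the learner revises its answer on an input seen once. It gains $1$ if the first answer was wrong and loses $1+\gamma$ if that answer was right. Privacy allows revision to be at most $e^\varepsilon$ times more likely in the former case. Such revisions can therefore be profitable only when $e^\varepsilon>1+\gamma$. At equality, the profit must come from inputs seen twice, and this produces the intermediate exponent.

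To state the exact rates, put
$$g=\ln(1+\gamma)-\varepsilon,\qquad w=(d/T)^{1/5},$$
and define
$$\Psi=\begin{cases}(gd/T)^{1/3}&\text{if }g\ge w,\\[2pt] (d/T)^{2/5}&\text{if }|g|\le w,\\[2pt] \sqrt{\dfrac{d}{T\min(|g|,1)}}&\text{if }g\le-w.\end{cases}\tag{2}$$
The expressions agree at the boundaries.

## 4 Endowment-aware Learners

### 4.1 A Learner of Bounded Size

The first learner records correct predictions in approximate membership filters. An input accepted by a filter is sent to the classifier that was current when the filter was built. A false positive therefore incurs only the excess error of an older classifier. This permits large false positive rates on recent data.

**Algorithm 1: Filtered updates**

1. Let $J$ be the largest integer with $d2^J\le\min(S/5,T)$. Epoch $j=0,\dots,J-1$ has $d2^j$ rounds. Epoch $J$ contains the remaining rounds and the final deployment.
2. Draw independent uniformly random functions $\phi_0,\dots,\phi_{J-1}:\mathcal X\to[d2^J]$ from the seed. Fix any $h_0\in\mathcal H$.
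3. In epoch $j$, predict $h_i(x)$ for the least $i<j$ with $\phi_i(x)\in B_i$. If there is no such $i$, predict $h_j(x)$.
4. At the end of epoch $j<J$, set
$$B_j=\{\phi_j(x_t):t\text{ is in epoch }j,\ h_j(x_t)=y_t\},$$
and let $h_{j+1}$ minimize the empirical error on that epoch.

### 4.2 A Private Learner

The second learner accepts some negative flips and offsets their cost by correcting other answers. It first trains a classifier. It then enters some inputs, on which its earlier classifiers disagreed with that one, into a *lottery*. These inputs receive a random provisional label, so the effect of a later revision is the same for both true labels.

**Algorithm 2: Private lottery and revision**

The parameters are an integer $1\le n\le T/2$ and a number $p\in[0,1/2]$. Put $\kappa=n/T$.

1. Fix any $h_0\in\mathcal H$. For $j\ge1$ with $2^j\le n+1$, let $h_j$ be the output of the exponential mechanism on rounds $2^{j-1},\dots,2^j-1$. In each round $t\le n$, deploy $f_t=h_{\lfloor\log_2t\rfloor}$.
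2. Set $h=h_{\lfloor\log_2(n+1)\rfloor}$ and
$$q(x)=\frac1n\sum_{t\le n}1[f_t(x)\ne h(x)],\qquad b(x)=\frac{\kappa q(x)}{2(1-pq(x))}.$$
3. Enter each $x$ independently into the lottery with probability $pq(x)$.
   - For a lottery input, let $v(x)$ be a fair random sign and put $\theta(x)=2$.
   - For any other input, put $v(x)=h(x)$ and $\theta(x)=\frac2\varepsilon\ln\frac1{2b(x)}$, with $\theta(x)=\infty$ if $b(x)=0$.
4. Deploy $v$ in rounds $n+1,\dots,T$. Let $k(x)$ be the number of wrong predictions on $x$ in these rounds minus the number of right ones.
5. Draw independent Laplace variables $Z(x)$ of scale $2/\varepsilon$. Set $f(x)=-v(x)$ if $k(x)+Z(x)>\theta(x)$, and $f(x)=v(x)$ otherwise.

### 4.3 Theoretical Analysis

The proofs are given in the Appendix.

**Theorem 2.** *Let $S\ge5d$. Algorithm 1 has size $S$ and never makes a negative flip. For every class with $|\mathcal H|\le2^d$, every instance and every $\gamma\ge0$,*
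$$R\le11\sqrt{d/\min(S,T)}.$$

The size bound covers all filters and stored classifiers. It excludes the seed and the workspace used for empirical risk minimization.

**Theorem 3.** *Fix $\gamma>0$ and $\varepsilon_0>0$. For every class with $|\mathcal H|\le2^d$ and every $\varepsilon\ge\varepsilon_0$, there is an $\varepsilon$-private learner with*
$$R\le C\,\Psi$$
*on every instance, where $C$ depends only on $\gamma$ and $\varepsilon_0$. For sufficiently large $T/d$, Algorithm 2 with suitable parameters is such a learner.*

## 5 Lower Bounds

Let $\mathcal H_{d,m}$ be the class on $[d]\times[m]$ consisting of the $2^d$ classifiers that are constant on each cell $\{i\}\times[m]$. The following theorems hold for all sufficiently large $m$, depending on the other parameters.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For every $\gamma>0$ and $S\ge d$, every learner of size $S$ for $\mathcal H_{d,m}$ has an instance with*
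$$R\ge c\left(\sqrt{d/T}+\min(\gamma,1)\sqrt{d/S}\right).$$

Together with Theorem 2, this gives the minimax rate at every fixed $\gamma$. It also applies to learners with real weights.

**Corollary 1.** *Suppose that a learner's final model is always a linear classifier $\operatorname{sgn}\langle\mathbf w,\mathbf x\rangle$ on $\mathbb R^d$. For every $T\ge d$, there is a finitely supported instance on which its excess cost over the best such classifier is at least $c\min(\gamma,1)$.*

**Theorem 5.** *Fix $\gamma>0$. There is $c>0$, depending only on $\gamma$, such that the following holds for every $\varepsilon\ge0$ and $\delta\le c(d/T)^{1/3}$. Every $(\varepsilon,\delta)$-private learner for $\mathcal H_{d,m}$ has an instance with*
$$R\ge c\,\Psi.$$

This theorem places no restriction on size or computation. With Theorem 3, it shows that $\Psi$ is the minimax rate whenever $\varepsilon$ is bounded away from zero, for both pure privacy and the stated range of $\delta$.

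## 6 Related Work

The closest work is that of Oiwa and Nakagawa (2014), who introduced the divestiture loss and the goal of avoiding memorization. They gave a gradient method and no lower bounds. Related objectives have since been studied as prediction churn (Milani Fard et al. 2016), backward compatibility (Bansal et al. 2019; Träuble et al. 2021), and positive-congruent training (Yan et al. 2021). These works develop methods for updating models or predictions. We know of no earlier minimax analysis of the divestiture loss under a size or privacy constraint.

Memorization is known to be necessary in other settings. Feldman (2020) and Brown et al. (2021) show that it is needed for near-optimal accuracy on distributions with many rare subpopulations. Attias et al. (2024) prove its necessity in high-dimensional convex optimization. In those results, accuracy alone forces memorization. Here accuracy alone needs only a private $d$-bit model, and the obstruction comes from the learner's own earlier answers.

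Chen, Papadimitriou, and Peng (2022) prove memory lower bounds for continual learning across many tasks. Cherapanamjeri et al. (2025) and Radić, Singhal, and Sanyal (2026) prove them for unlearning. Our bounds need only one stationary distribution and no deletion requests.

Several of our tools are established. The filters are those of Bloom (1970) and Carter et al. (1978). Giving geometrically smaller false positive rates to smaller filters is an idea used in key-value stores (Dayan, Athanassoulis, and Idreos 2017). Simulating label noise by many deterministically labeled inputs appears in Ben-David and Urner (2014), and the $\sqrt{d/T}$ lower bound is classical.

## 7 Conclusion and Open Problems

For agnostic classification with deterministic labels, the endowment effect makes memorization necessary for the usual worst-case rate. The final model needs a constant number of bits per example, and a fixed privacy parameter must exceed $\ln(1+\gamma)$. Our bounds also give the optimal rates when these requirements are not met.

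The first open problem concerns the horizon. Algorithm 2 revises its answers once, at a known time. We do not know the optimal private rate when the cost is charged in every round.

The second concerns weak endowment. Theorems 2 and 4 match at fixed $\gamma$, but they leave a gap when $\gamma$ tends to zero.

## A Proofs of Theorems and Lemmas

### A.1 Proof of Theorem 2

Suppose that $x$ is classified correctly in epoch $j<J$. If an earlier filter accepts $x$, the least such filter never changes. Otherwise the prediction is $h_j(x)$, and $\phi_j(x)$ enters $B_j$. In both cases all later models give the same answer. The model does not change in epoch $J$. Hence there are no negative flips.

The set $B_i$ has at most $d2^i$ elements of $[d2^J]$, so it takes at most $(e2^{J-i})^{d2^i}$ values. The filters and classifiers therefore need at most
$$\sum_{i<J}d2^i(J-i+2)+(J+1)d\le5d2^J\le S$$
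bits.

Now condition on the data. This fixes each $h_i$ and the set $C_i$ of inputs inserted into filter $i$. The filters are then independent. Filter $i$ accepts every $x\notin C_i$ with the same probability $\pi_i\le2^{i-J}$. It always accepts $x\in C_i$, and on such inputs $h_i$ is correct.

Let $e_i(x)$ be the error probability at $x$ when the search through the filters starts at $i$. Then $e_J(x)=1[h_J(x)\ne y(x)]$ and, whether or not $x\in C_i$,
$$e_i(x)\le\pi_i1[h_i(x)\ne y(x)]+(1-\pi_i)e_{i+1}(x).$$
Thus the conditional expected error of $f$ is at most a convex combination of the numbers $\operatorname{err}(h_i)$, in which $h_i$ has weight at most $2^{i-J}$. Each $\operatorname{err}(h_i)-\mathrm{opt}$ is nonnegative and, by Theorem 1, has expectation at most $2^{-i/2}$. Consequently,
$$R\le\sum_{i=0}^J2^{i-J}2^{-i/2}\le\frac{2^{-J/2}}{1-2^{-1/2}}.$$
The result follows from $2^{-J}\le10d/\min(S,T)$. $\square$

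### A.2 Proof of Theorem 3

We first introduce three lemmas. The first is a standard consequence of privacy.

**Lemma 1.** *Fix an instance, and let $B$ be an event determined by the output of an $(\varepsilon,\delta)$-private algorithm. Then*
$$\Pr[x_t=x,\ B]\le\mu(x)\bigl(e^\varepsilon\Pr[B]+\delta\bigr).$$

*Proof.* Condition on $x_t=x$ and replace $z_t$ by an independent example. This changes one entry and restores the unconditional law of the data. $\square$

A learner that is private for a smaller $\varepsilon$ is also private for a larger one, and $\Psi$ does not depend on $g$ when $g\le-1$. We may therefore assume $g\ge-1$. In this subsection, $c$ and $C$ are positive constants depending only on $\gamma$ and $\varepsilon_0$. We may also assume that $T/d$ exceeds a large constant, since otherwise any fixed classifier satisfies the theorem.

Condition on the classifiers $f_1,\dots,f_n,h$ of Algorithm 2, and fix $x$. Write
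$$q=q(x),\quad b=b(x),\quad \lambda=T\mu(x),\quad \ell=\min(\lambda,1),\quad a=e^{\varepsilon/2}.$$
Note that $\kappa q/2\le b\le\kappa q\le1/2$.

Let $\eta$ be the conditional probability that $x$ becomes endowed in the first $n$ rounds. The classifiers on which we condition are jointly $\varepsilon$-private, because they use disjoint blocks of data. Lemma 1 and a union bound give
$$\eta\le e^\varepsilon\kappa\lambda,\qquad\text{and}\qquad \eta\le e^\varepsilon\kappa q\lambda\le2e^\varepsilon b\lambda\quad\text{if }h(x)\ne y(x).\tag{3}$$

Let $K\sim\operatorname{Bin}(T-n,\mu(x))$ count the later visits to $x$. The early endowment event, the count $K$, the lottery coins and the Laplace noise are conditionally independent. Since $T-n\ge T/2$,
$$c\ell\le\Pr[K\ge1]\le\ell,\qquad \Pr[K\ge2]\ge c\ell^2,\qquad \mathbb Ea^{-K}\le e^{-c\lambda}.\tag{4}$$
For the middle inequality, split the later rounds into two nearly equal groups and require a visit in each.

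Finally, let $\pi(k)=\Pr[k+Z(x)>\theta(x)]$ be the revision probability at count $k$.

**Lemma 2.** *Suppose that $g\le\frac13\ln(1+\gamma)$. If $x$ is in the lottery, its conditional expected cost is at most*
$$\tfrac12+C\kappa\ell+Cg_+\ell-cg_-\ell-c\ell^2.$$

*Proof.* Here $\pi(k)=a^{k-2}/2$ for $k\le2$, and $1-\pi(k)\le a^{2-k}$ for all $k$.

If $v(x)$ is right, the final error probability is $\pi(-K)$. If $v(x)$ is wrong, it is $1-\pi(K)$. The later rounds endow $x$ exactly when $v(x)$ is right and $K\ge1$. Averaging over $v(x)$, the expected cost equals
$$\frac12+\frac12\mathbb E\Bigl[1[K\ge1]\bigl((1+\gamma)\pi(-K)-\pi(K)\bigr)\Bigr]+\frac{\gamma\eta}2\Bigl(\Pr[K=0]\pi(0)+\mathbb E[1-\pi(K)]\Bigr).$$
By (3) and (4), the last term is at most $C\kappa\lambda e^{-c\lambda}\le C\kappa\ell$.

Since $1+\gamma=a^2e^g$, we have
$$(1+\gamma)\pi(-1)-\pi(1)=\frac{e^g-1}{2a}\le Cg_+-cg_-.$$
For $k\ge2$, monotonicity of $\pi$ gives
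$$(1+\gamma)\pi(-k)-\pi(k)\le\frac{e^{g-\varepsilon}-1}2\le-c,$$
because $g-\varepsilon\le-\frac13\ln(1+\gamma)$. As $g_-\le1$, the middle term is at most
$$Cg_+\Pr[K\ge1]-cg_-\Pr[K\ge1]-c\Pr[K\ge2].$$
Apply (4). $\square$

**Lemma 3.** *If $x$ is not in the lottery, its conditional expected cost is at most $b+Cb\ell$ when $h(x)=y(x)$, and at most $1-b+Cb\ell$ otherwise.*

*Proof.* If $b=0$, there is no revision, and the claim follows from (3). Assume $b>0$. The threshold was chosen so that $\pi(0)=b$.

Suppose that $h(x)=y(x)$. The error probability is $\pi(-K)\le b$. By Lemma 1, the conditional probability that $x$ is ever visited is at most $\min(1,e^\varepsilon\lambda)\le e^\varepsilon\ell$. The expected cost is therefore at most $b+\gamma e^\varepsilon b\ell$.

Suppose that $h(x)\ne y(x)$. The expected cost is
$$(1+\gamma\eta)(1-\mathbb E\pi(K)).\tag{5}$$
Choose a constant $\lambda_0\ge1$ such that, for every $\lambda\ge\lambda_0$,
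$$a^{\lambda/4}\ge4\gamma e^\varepsilon\lambda,\qquad 1-\frac8\lambda\ge\frac{1+2\gamma}{2+2\gamma}.$$
If $\lambda\le\lambda_0$, then (5) is at most $1-b+\gamma\eta\le1-b+Cb\ell$ by (3).

If $\lambda>\lambda_0$, Chebyshev's inequality gives $\Pr[K\ge\lambda/4]\ge1-8/\lambda$. Viewed as a function of a real variable, $\pi$ satisfies $\pi'=\frac\varepsilon2\min(\pi,1-\pi)$. Its log-odds therefore have derivative at least $\varepsilon/2$, and so
$$\frac{\pi(k)}{1-\pi(k)}\ge ba^k\ge2\gamma\eta\qquad\text{for }k\ge\lambda/4.$$
Using $\eta\le1$, we obtain
$$\mathbb E\pi(K)\ge\frac{1+2\gamma}{2+2\gamma}\cdot\frac{2\gamma\eta}{1+2\gamma\eta}\ge\frac{\gamma\eta}{1+\gamma\eta}.$$
Thus (5) is at most $1$, which equals $1-b+b\ell$ because $\ell=1$. $\square$

We now prove Theorem 3.

*Proof.* Replacing one of the first $n$ examples affects the input of at most one exponential mechanism. Everything else is post-processing with the other data fixed. Replacing a later example changes the vector $(k(x))_x$ by at most $2$ in $\ell_1$ norm, which changes the density of $(k(x)+Z(x))_x$ by a factor of at most $e^\varepsilon$. Hence the learner is $\varepsilon$-private.

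We use $p=0$ whenever Lemma 2 does not apply. The definition of $b$ gives
$$\frac{pq}2+(1-pq)b=rq,\qquad\text{where } r=\frac{p+\kappa}2\le\frac12.$$
Combine Lemmas 2 and 3 with weights $pq$ and $1-pq$. The conditional expected cost of $x$ is at most
$$1[h(x)\ne y(x)]+rq(x)h(x)y(x)+q(x)\Gamma,\tag{6}$$
where, for some constants $0<c_1\le C_1$,
$$\Gamma=\max_{0\le\ell\le1}\Bigl\{C_1\kappa\ell+p\bigl(C_1g_+\ell-c_1g_-\ell-c_1\ell^2\bigr)\Bigr\}\ge0.$$
Moreover,
$$\sum_x\mu(x)q(x)h(x)y(x)=\frac1n\sum_{t\le n}\bigl(\operatorname{err}(f_t)-\operatorname{err}(h)\bigr).$$
The first two terms of (6) therefore average to $(1-r)\operatorname{err}(h)+\frac rn\sum_{t\le n}\operatorname{err}(f_t)$.

By Theorem 1 and the trivial bound of $1$, the expected excess error of $f_t$ is at most $C\sqrt{d/t}$, and that of $h$ is at most $C\sqrt{d/n}$. Hence
$$R\le C\sqrt{\frac d{\kappa T}}+\Gamma.\tag{7}$$

Take $n=\lfloor\kappa_*T\rfloor$, with the following choices.

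- If $g\ge w$, let $\kappa_*=(d/T)^{1/3}g^{-2/3}$, which is at most $w$. Let $p=\kappa/(2g)$ when Lemma 2 applies, and $p=0$ otherwise. In both cases $\Gamma\le C\kappa g$.
- If $|g|<w$, let $\kappa_*=w$ and $p=1/2$. Then $\Gamma\le Cw^2$.
- If $-1\le g\le-w$, let $\kappa_*=c_1|g|/(2C_1)$ and $p=1/2$. Then $\Gamma=0$.

For large $T/d$, these parameters are admissible and $\kappa_*/2\le\kappa\le\kappa_*$. In each case, (7) is at most $C\Psi$. $\square$

### A.3 Proofs of Theorem 4 and Corollary 1

Both lower bounds use one random instance. Let $N$ be a multiple of $d$, and let $\mu$ be uniform on $N$ inputs, with $N/d$ in each cell. Draw $s$ uniformly from $\mathcal H_{d,m}$. Independently for each input, set $y(x)=s(x)$ with probability $1/2+\Delta$, where $0<\Delta\le1/4$. These labels then remain fixed.

Let $\bar R$ be the average of (1) over this instance. It suffices to bound $\bar R$ from below.

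Let $\tau(x)$ be the time of the first visit to $x$, or $T+1$ if there is none. Define the *first answer* and the cost of revising it by
$$\hat y(x)=f_{\tau(x)}(x),\qquad \xi(x)=\begin{cases}1+\gamma&\text{if }\hat y(x)=y(x),\\-1&\text{otherwise.}\end{cases}$$
When the argument $x$ is omitted, it is an independent draw from $\mu$. Put
$$\beta=\Pr[\hat y\ne s],\qquad \beta'=\Pr[f\ne s],\qquad \rho=\Pr[f\ne\hat y].$$

The first answer on $x$ is determined by the seed, the inputs $x_{1:T}$, and the labels of the inputs visited before time $\tau(x)$. Given these and $s$, the label $y(x)$ still equals $s(x)$ with probability $1/2+\Delta$. Under the same conditioning,
$$\mathbb E\,\xi(x)\ge\frac\gamma2-(2+\gamma)\Delta\ge\frac\gamma4\qquad\text{if }\Delta\le\frac\gamma{8+4\gamma}.\tag{8}$$
A union bound also gives, for $k\le T$,
$$\Pr[\tau\le k,\ f\ne s]\le\frac1N\sum_{t\le k}\Pr[f(x_t)\ne s(x_t)].\tag{9}$$

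**Lemma 4.** *Every learner satisfies $\bar R\ge2\Delta\beta+\mathbb E\bigl[\xi\,1[f\ne\hat y]\bigr]$.*

*Proof.* An input with $f(x)\ne\hat y(x)$ has been visited, and it is endowed if its first answer was right. Hence
$$\operatorname{cost}(x)\ge1[\hat y(x)\ne y(x)]+\xi(x)1[f(x)\ne\hat y(x)].$$
The conditional independence above gives $\Pr[\hat y\ne y]=\Pr[s\ne y]+2\Delta\beta$. Finally, $\mathrm{opt}\le\operatorname{err}(s)$. $\square$

**Lemma 5.** *Suppose that $n\le T$ and $n\Delta^2\le d/128$. Then $\Pr[f_t(x)\ne s(x)]\ge3/8$ for every $x$ and $t\le n+1$. If also $N\ge4n$, then the event*
$$A=\{\tau\le n,\ \hat y\ne s\}$$
*has probability at least $n/(4N)$.*

*Proof.* Fix $s$ outside the cell of $x$. The first $n$ rounds reveal at most $n/d$ labels of this cell in expectation. Under the two values of $s(x)$, each newly revealed label contributes
$$2\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2$$
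to the Kullback–Leibler divergence. The total divergence is at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. This proves the first claim.

The input $x_t$ is independent of $(f_t,s)$ and repeats an earlier input with probability at most $(t-1)/N$. Therefore
$$N\Pr[A]\ge\sum_{t\le n}\left(\frac38-\frac{t-1}N\right)\ge\frac n4.\qquad\square$$

These lemmas recover the classical bound. Take $n=T$ and $\Delta=\sqrt{d/(128T)}$. Since $\rho\le T/N$, they give $\bar R\ge2\Delta(3/8-T/N)-T/N$. For large $N$, every learner therefore has
$$\bar R\ge\tfrac12\sqrt{d/(128T)}.\tag{10}$$

We now prove Theorem 4.

*Proof.* The cost is nondecreasing in $\gamma$, so assume $\gamma\le1$. Put
$$n=\lceil1024S/\gamma^2\rceil,\qquad \Delta=\sqrt{d/(128n)}\le\gamma/360.$$
If $T<n$, the theorem follows from (10). Assume $T\ge n$. Let $N$ be the least multiple of $d$ that is at least $\gamma n/(32\Delta)$. Then $4n\le N\le\gamma n/(16\Delta)$.

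Given the seed, $f$ belongs to a fixed set $\mathcal F$ of at most $2^S$ classifiers. We use this fact twice.

First, we bound the profit from revisions. Condition on the seed, $s$ and $x_{1:T}$, and reveal the labels in order of first visit. For $\varphi\in\mathcal F$, put
$$M_\varphi=\sum_{x:\tau(x)\le T}1[\varphi(x)\ne\hat y(x)]\left(\frac\gamma8-\xi(x)\right).$$
Each indicator is known before the corresponding label is revealed. The variable $\xi(x)$ lies in an interval of length at most $3$ and has conditional mean at least $\gamma/4$. With $\vartheta=\gamma/9$, Hoeffding's lemma bounds the conditional mean of $e^{\vartheta(\gamma/8-\xi(x))}$ by
$$\exp\left(-\vartheta\gamma/8+9\vartheta^2/8\right)=1.$$
Thus $\mathbb Ee^{\vartheta M_\varphi}\le1$, and Jensen's inequality gives
$$\mathbb E\max_{\varphi\in\mathcal F}M_\varphi\le\frac{S\ln2}{\vartheta}\le\frac{7S}\gamma.$$
Apply this bound to $M_f$ and use Lemma 4 to obtain
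$$\bar R\ge2\Delta\beta+\frac\gamma8\rho-\frac{7S}{\gamma N}.\tag{11}$$

Second, we show that $f$ cannot treat the early inputs very differently from the others. Given the seed and $s$, Hoeffding's maximal inequality over $\mathcal F$ applies to $x_{1:n}$. After averaging, it gives
$$\frac1n\sum_{t\le n}\Pr[f(x_t)\ne s(x_t)]\le\beta'+\sqrt{\frac S{2n}}\le\beta+\rho+\frac1{32}.$$
On $A$, either $f\ne\hat y$ or $f\ne s$. Lemma 5 and (9) therefore imply
$$\frac n{4N}\le\rho+\frac nN\left(\beta+\rho+\frac1{32}\right),\qquad\text{so}\qquad \beta+\frac{2N}n\rho\ge\frac15.$$

Since $2\Delta\ge\gamma n/(16N)$, inequality (11) now yields
$$\bar R\ge\frac{\gamma n}{80N}-\frac{7\gamma n}{1024N}\ge\frac{\gamma n}{200N}\ge\frac\Delta{13}.$$
This is at least an absolute constant times $\gamma\sqrt{d/S}$. Taking the larger of this bound and (10) proves the theorem. $\square$

Next, we prove Corollary 1.

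*Proof.* Identify $(i,j)\in[d]\times[m]$ with $(j/m)\mathbf e_i\in\mathbb R^d$. With any fixed convention for $\operatorname{sgn}0$, the restrictions of the linear classifiers to these points are exactly $\mathcal H_{d,m}$. The learner therefore has size $d$ on this domain. Apply Theorem 4 with $S=d$. $\square$

### A.4 Proof of Theorem 5

We keep the random instance of Section A.3, and now write $\lambda=T/N$. The next lemma bounds what the deployed models reveal about one label, allowing for repeated visits.

**Lemma 6.** *Consider an $(\varepsilon,\delta)$-private learner, and condition on $s$. Fix an input $x$, a time $t\le T$, a sign $j$, and an event $B$ determined by the deployed models. Let $K$ be the total number of visits to $x$. Then*
$$\Pr[\tau(x)=t,\ y(x)=-j,\ B]\le\Lambda\Pr[\tau(x)=t,\ y(x)=j,\ B]+\delta\,\mathbb E\bigl[1[\tau(x)=t]Ke^{\varepsilon K}\bigr],$$
*where $\Lambda=\exp(\varepsilon+8\Delta+2e^\varepsilon\lambda)$ and $N\ge2$.*

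*Proof.* Let $V$ be the set of visit times of $x$. It is independent of the labels. Fix $U\subseteq[T]$ with $\min U=t$ and $|U|=k$.

Compare the data conditioned on $\{V=U,\ y(x)=-j\}$ with the data conditioned on $\{V=\{t\},\ y(x)=j\}$. In each case, the remaining positions hold independent uniform inputs different from $x$. The two sequences can therefore be coupled to agree outside $U$. Applying privacy $k$ times gives
$$\Pr[B\mid V=U,\ y(x)=-j]\le e^{\varepsilon k}\Pr[B\mid V=\{t\},\ y(x)=j]+ke^{\varepsilon k}\delta.$$

We have $\Pr[V=U]=(N-1)^{1-k}\Pr[V=\{t\}]$. The prior odds of the two labels are at most $(1+2\Delta)/(1-2\Delta)\le e^{8\Delta}$. Finally,
$$\sum_{U:\min U=t}\frac{e^{\varepsilon|U|}}{(N-1)^{|U|-1}}=e^\varepsilon\left(1+\frac{e^\varepsilon}{N-1}\right)^{T-t}\le\exp(\varepsilon+2e^\varepsilon\lambda).$$
Sum over $U$, and use $\{V=\{t\}\}\subseteq\{\tau(x)=t\}$. $\square$

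**Lemma 7.** *Let $n\le T$ and $\kappa=n/T$. Suppose that*
$$n\Delta^2\le\frac d{128},\qquad \Delta\le\min\left(\frac\gamma{8+4\gamma},\frac\kappa2\right),\qquad \frac nN\le\frac\Delta{(1+\gamma)e^\varepsilon}.$$
*Then every $(\varepsilon,\delta)$-private learner satisfies*
$$\bar R\ge\lambda\left(\frac{\gamma\kappa}{16}-\zeta-6(1+\gamma)\delta\right),\qquad\text{where }\zeta=\left(\frac{10\Delta}\kappa-g\right)_+.$$

*Proof.* The assumptions give $N\ge4n$ and $e^\varepsilon\lambda\le\Delta/\kappa\le1/2$. Consequently $\ln\Lambda-\ln(1+\gamma)\le\zeta$.

Lemma 1 and (9) give
$$\Pr[\tau\le k,\ f\ne s]\le\frac kN(e^\varepsilon\beta'+\delta).\tag{12}$$
On unvisited inputs, $\hat y=f$. Taking $k=T$ therefore yields
$$\beta\ge\beta'/2-\lambda\delta.\tag{13}$$

We split the second term of Lemma 4 according to the event $A$ of Lemma 5. For each input, this event is determined by the variables conditioned on in (8). Thus $\mathbb E[\xi1[A]]\ge\frac\gamma4\Pr[A]$. Also, on $A$, the equality $f=\hat y$ implies $f\ne s$. Lemma 5 and (12) give
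$$\mathbb E\bigl[\xi\,1[A,\ f\ne\hat y]\bigr]\ge\frac nN\left(\frac\gamma{16}-(1+\gamma)(e^\varepsilon\beta'+\delta)\right).\tag{14}$$

Outside $A$, let
$$L=\Pr[A^c,\ f\ne\hat y,\ y=\hat y],\qquad G=\Pr[A^c,\ f\ne\hat y,\ y\ne\hat y].$$
Apply Lemma 6 with $B=\{f_t(x)=j,\ f(x)=-j\}$. Sum over all pairs $(t,j)$ for which $t>n$ or $j=s(x)$, and average over $x$ and $s$. Since
$$\mathbb E[Ke^{\varepsilon K}]=\lambda e^\varepsilon\left(1+\frac{e^\varepsilon-1}N\right)^{T-1}\le2e^\varepsilon\lambda,$$
we obtain $G\le\Lambda L+4e^\varepsilon\lambda\delta$. Using $G\le\lambda$, $\Lambda\ge e^\varepsilon$ and $(1+\gamma)/\Lambda\ge1-\zeta$, we conclude that
$$\mathbb E\bigl[\xi\,1[A^c,\ f\ne\hat y]\bigr]=(1+\gamma)L-G\ge-\zeta\lambda-4(1+\gamma)\lambda\delta.\tag{15}$$

Insert (13), (14) and (15) into Lemma 4. The coefficient of $\beta'$ is $\Delta-(1+\gamma)e^\varepsilon n/N\ge0$, so that term can be dropped. The remaining terms give the claim, because $n/N=\kappa\lambda\le\lambda$ and $2\Delta\le1$. $\square$

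Finally, we prove Theorem 5.

*Proof.* Constants now depend only on $\gamma$. If $T/d$ is bounded by a constant, or if $g<-\gamma/64$, then $\Psi\le C\sqrt{d/T}$ and (10) suffices. In the remaining cases, put
$$\kappa_*=\begin{cases}(d/T)^{1/3}g^{-2/3}&\text{if }g\ge w,\\ \max(w,\,-64g/\gamma)&\text{if }-\gamma/64\le g<w.\end{cases}$$
Since $g\le\ln(1+\gamma)$, there is $c'>0$ such that
$$c'(d/T)^{1/3}\le\kappa_*\le1,\qquad \sqrt{\frac d{\kappa_*T}}\ge c'\Psi.$$

Let $n=\lceil\kappa_*T\rceil$ and $\kappa=n/T$. For large $T/d$, we have $d\le n\le T$ and $\kappa_*\le\kappa\le2\kappa_*$. Set $\Delta=c_0\sqrt{d/n}$ for a sufficiently small constant $c_0$. Let $N$ be the least multiple of $d$ that is at least $(1+\gamma)e^\varepsilon n/\Delta$.

We check that $\zeta\le\gamma\kappa/32$, using $\Delta/\kappa=c_0\sqrt{d/T}\,\kappa^{-3/2}$.

- If $g\ge w$, then $\Delta/\kappa\le c_0g$. Hence $\zeta=0$ when $c_0\le1/10$.
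- If $g<w$, then $\kappa\ge w$ gives $\Delta/\kappa\le c_0\kappa$. Also $-g\le\gamma\kappa/64$. Hence $\zeta\le\gamma\kappa/32$ when $c_0\le\gamma/640$.

These bounds on $\Delta/\kappa$, together with $\Delta\le c_0$, show that all assumptions of Lemma 7 hold for small $c_0$. The assumption on $\delta$, with a small enough constant, gives $6(1+\gamma)\delta\le\gamma\kappa/64$. Therefore
$$\bar R\ge\frac{\gamma\kappa\lambda}{64}=\frac{\gamma n}{64N}\ge\frac{\gamma\Delta}{128(1+\gamma)e^\varepsilon}.$$
Here $\varepsilon\le\ln(1+\gamma)+\gamma/64$ and $\Delta\ge c_0c'\Psi/\sqrt2$. Thus $\bar R\ge c\Psi$. $\square$
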